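# Coded Gauss–Seidel Sweeps: A Logarithmic Gain from Redundancy and Limits on Improving It

Claude

*Autonomous unpublished manuscript*

## Abstract

The PolyLin algorithm performs many steps of a linear iteration in one round of communication, once it is given the iteration matrix. For the Gauss–Seidel method, forming that matrix is as hard as matrix multiplication. We give an algorithm that stores only linear combinations of blocks of the system matrix. For $N\ge \ell K$, it performs an exact sweep on a dense $N\times N$ system in $\ell$ rounds, waiting for any $K$ workers in each, at computational cost $O(N^2/K+N^2/(\ell\log K))$. The second term is smaller by a factor $\log K$ than for parallel substitution.

We prove matching lower bounds, for large $N$, on exact schemes that are built from smooth maps and whose workers retain only messages between rounds. One bound covers messages that are affine in earlier messages. It allows any linear encoding, and any nonlinear preprocessing if the relaxation factors arrive with the query. Another covers nonlinear messages of total length $o(N^2)$, for fixed $\ell$ and $K$ and storage that is uncoded or coded over a fixed block partition. Finally, for $n$ Jacobi steps with diagonal step sizes in the query and $2\ell\mid n$, we attain the cost of multi-round PolyLin and show that it is within a factor $O(n)$ of optimal among affine schemes with any smooth preprocessing.

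## 1 Introduction

A distributed iterative solver normally synchronizes after every step and waits for its slowest worker. Haddadpour, Yang, Chaudhari, Cadambe and Grover [1] showed that redundancy relieves both problems. Their algorithm PolyLin, and its multi-round form MRPolyLin, run $n$ steps of $x\mapsto Ax+Qy$ in $\ell$ rounds. The master waits for any $K$ workers, the computational cost is $O(nN^2/K^{2\ell/n})$, and the preprocessing only forms linear combinations of blocks of $A$ and $Q$.

Cheap preprocessing is essential to this result. A master that can afford matrix products could form $A^n$ and $\sum_{k<n}A^kQ$ in advance, and then answer each query in one round at cost $O(N^2/K)$.

This raises two questions about [1]. First, that paper lists the Gauss–Seidel method as a special case. There $Q$ is the inverse of a triangular matrix, so preparing the input of PolyLin is already as hard as multiplying matrices. How much can redundancy help if we start from the system matrix? Second, that paper leaves non-stationary iterations for future work. If the step sizes are known only at query time, there is no single matrix $A^n$ to precompute. Can some other preprocessing improve on PolyLin?

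### Summary of Contributions

In Section 4 we develop *PolySweep*. For $N\ge\ell K$, it performs one Gauss–Seidel sweep, or one triangular solve, in $\ell$ rounds at cost
$$
O\!\left(\frac{N^2}{K}+\frac{N^2}{\ell\log K}\right). \tag{1}
$$
Any $K$ of the $P$ workers suffice in each round, and each worker exchanges $O(N)$ numbers in total.

In Section 5 we show that (1) is optimal up to an absolute constant, for large $N$, in four classes of schemes. In all four, the computation is exact, the maps are smooth, and workers retain only messages between rounds.

| Encoding | Dependence on earlier messages | Relaxation factors | Total download |
|---|---|---|---|
| any linear | affine | fixed | unlimited |
| any smooth | affine | in the query | unlimited |
| uncoded, any replication | any smooth | fixed | $o(N^2)$, with $\ell,K$ fixed |
| linear in the blocks of a fixed partition | any smooth | fixed | $o(N^2)$, with $\ell,K$ fixed |

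In these classes, a one-round sweep with storage $N^2/m$ per worker takes $2^{\Theta(m)}$ workers, whereas a matrix-vector product takes $m$.

In Section 6 we treat $n$ Jacobi steps whose diagonal step sizes arrive with the query. When $2\ell\mid n$, the cost of MRPolyLin remains achievable. No affine scheme improves on it by more than a factor $O(n)$, whatever smooth preprocessing it uses.

### Related Works

**1) Coded computing.** PolyLin builds on the codes of Dutta et al. [2] for products of several matrices; see [6] for recent constructions. Yu et al. [3] prove converses for products of two matrices. We are not aware of a converse for the trade-off in [1]. Our algorithms use the erasure-coded matrix-vector product of [5] and the interpolation idea of Lagrange coded computing [4]. The threshold in [4] grows with the degree of the function, which is about $N$ for a sweep. We therefore first split the sweep into tasks that have low degree in the coded data.

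**2) Parallel triangular solves.** Blocked substitution [7] has cost $O(N^2/K+N^2/\ell)$. Solomonik et al. [8] proved that, for schedules of the dependency graph of substitution, computation times synchronization is $\Omega(N^2)$, independently of the number of processors. PolySweep uses a different graph and gains a factor $\log K$. The gain relies on counting a round as one synchronization, as [1] does. It disappears if collecting $K$ replies is charged $\log K$ point-to-point latencies. Unlike the bound of [8], our lower bounds do not fix a dependency graph. Other approaches invert diagonal blocks [9] or trade preprocessing time for parallel time [10].

**3) Lower-bound methods.** Communication by smooth real messages goes back to Abelson [11]. Counting Taylor coefficients is classical in work on Hilbert's thirteenth problem [12]. Differentiating a matrix product in every second factor is the method of Nisan and Wigderson [13]. Our treatment of nonlinear messages extracts a linear part, as in [14]. It does so on a set of inputs with constant transcript, in the spirit of the cube arguments of [15].

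## 2 Background

**Sweeps.** We consider $Mx=y$, where $M\in\mathbb R^{N\times N}$ is scaled to have unit diagonal. Let $-L$ be its strictly lower triangular part, and let $\Omega$ be a diagonal matrix of relaxation factors. A *sweep* replaces $x$ by $x+z$, where
$$
z=\Omega\,(y-Mx+Lz). \tag{2}
$$
The choice $\Omega=I$ is the Gauss–Seidel method, and $\Omega=\omega I$ is successive over-relaxation. If $M$ is lower triangular, $x=0$ and $\Omega=I$, the sweep returns $M^{-1}y$.

**Non-stationary Jacobi iterations.** Given diagonal matrices $\Omega_1,\dots,\Omega_n$, these are
$$
x^{(k)}=x^{(k-1)}+\Omega_k\,(y-Mx^{(k-1)}),\qquad k=1,\dots,n. \tag{3}
$$

**Notation.** We write $[b]=\{1,\dots,b\}$ and $\prod_{j=b}^{1}X_j=X_b\cdots X_1$. Logarithms have base 2, and $K\ge2$ throughout.

## 3 Setup and BlockSubstitution Algorithm

**Setup.** There are one master and $P\ge K$ workers. Offline, the master places real numbers that depend on $M$ at the workers, and keeps none itself. Online, it receives a query $q=(x,y,\Omega)$. In each of $\ell$ rounds it sends messages and waits for the fastest $K$ workers. The output must be exact, whichever workers these are.

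For lower bounds we let workers $1,\dots,K$ be the fastest in every round, so the bounds also hold without stragglers. We give every worker the query and all earlier replies for free. The reply of worker $i$ in round $r$ and the final output are then
$$
\tau_{i,r}=f_{i,r}\big(\phi_{i,r}(M),\,q,\,\tau_{<r}\big),\qquad \text{output}=h(q,\tau). \tag{4}
$$
Here $\phi_{i,r}(M)$ lists the stored numbers that the worker reads in that round. The locations read and the lengths of the replies are fixed in advance. A worker that wants to keep an intermediate result must include it in its reply.

All maps in (4) are $C^\infty$. Some regularity is needed, since otherwise a single real number could encode all of $M$.

*Costs.* Let $s_r$ be the largest number of stored values that any worker reads in round $r$. The *computational cost* is $F=\sum_r s_r$. Our lower bounds count only these reads, while our upper bounds also hold for arithmetic operations. The *download* $D$ is the total length of the replies.

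*Classes of schemes.* A scheme is *affine* if $f_{i,r}$ and $h$ are affine in the replies. They may depend nonlinearly on their other arguments. An encoding is:

- *linear* if every $\phi_{i,r}$ is linear;
- *uncoded* if every $\phi_{i,r}$ lists entries of $M$;
- *$d$-block* if $M$ is cut into a $d\times d$ array of equal square blocks and every $\phi_{i,r}$ lists fixed linear combinations of these blocks.

The algorithms of [1] are affine and use block encodings of $A$ and $Q$.

**BlockSubstitution.** Cut the indices into $g$ consecutive segments and update them in order. When segment $\mathcal I$ is reached, let $\tilde x$ be the current iterate. One round computes the residual $v=(y-M\tilde x)_{\mathcal I}$ in parallel. In a second round, one worker solves
$$
z_{\mathcal I}=\Omega_{\mathcal I}\,(v+L_{\mathcal I\mathcal I}\,z_{\mathcal I}), \tag{5}
$$
which is (2) restricted to the segment. With $\ell=2g$ rounds, the cost is $O(N^2/K+N^2/\ell)$. The second term does not decrease with $K$.

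## 4 A coded Gauss–Seidel sweep

Section 4.1 expresses the solution of (5) through the values of one polynomial. Section 4.2 turns this into an algorithm.

### 4.1 Chains and their interpolating polynomial

Cut a segment into $b$ blocks of width $w$, and index vectors and matrices by these blocks. Let $R_j=(I-\Omega_jL_{jj})^{-1}\Omega_j$. Substitution applies $R_j$ to a vector in $O(w^2)$ operations, without forming it. Equation (5) becomes
$$
z_j=R_j\Big(v_j+\sum_{i<j}L_{ji}z_i\Big). \tag{6}
$$
For example,
$$
z_3=R_3v_3+R_3L_{31}R_1v_1+R_3L_{32}R_2v_2+R_3L_{32}R_2L_{21}R_1v_1 .
$$
In general, each nonempty set $U=\{j_1<\dots<j_k\}\subseteq[b]$ contributes a *chain*
$$
c_U=R_{j_k}L_{j_kj_{k-1}}R_{j_{k-1}}\cdots L_{j_2j_1}R_{j_1}v_{j_1}.
$$
A chain uses fewer than $2b$ of the $b(b+1)/2$ blocks of the triangle. This is the source of the gain.

To tolerate stragglers, we interpolate between the chains. Choose distinct real numbers $\zeta_U$, and let $\lambda_U(\xi)$ be the Lagrange basis polynomials for these $2^b-1$ nodes. Define
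$$
\alpha_j(\xi)=\sum_{U\not\ni j}\lambda_U(\xi),\qquad
\gamma_j(\xi)=\sum_{\min U=j}\lambda_U(\xi),\qquad
C_j(\xi)=\sum_{i<j}\ \sum_{U:\ i,j\text{ consecutive in }U}\lambda_U(\xi)\,L_{ji},
$$
and
$$
\eta(\xi)=\prod_{j=b}^{1}\Big[\alpha_j(\xi)I+R_j\big(\gamma_j(\xi)I+C_j(\xi)\big)\Big]\ \sum_{j=1}^b\gamma_j(\xi)\,v_j. \tag{7}
$$
The matrices $R_j$ have high degree in $M$, but they do not depend on $\xi$.

**Lemma 1.** *The polynomial $\eta$ has degree less than $K_b:=(b+1)(2^b-2)+1$, and $z_j=\sum_{\max U=j}\eta(\zeta_U)$ for every $j$.*

The proof is in Appendix A.

### 4.2 PolySweep

Let $b$ be the largest integer with $K_b\le K$, and let $g=\max\{1,\lfloor\ell/2\rfloor\}$. Pad $M$ with an identity matrix so that it has $g$ segments, each with $b$ blocks of width $w=\lceil N/(gb)\rceil$. Assign distinct real numbers $\xi_1,\dots,\xi_P$ to the workers.

> **Algorithm 1: PolySweep, for $\ell\ge2$**
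>
> **Offline.** For each segment $\mathcal I$, cut the rows of $M$ indexed by $\mathcal I$ into $K$ equal strips $M_0,\dots,M_{K-1}$, padding with zero rows. Worker $i$ stores $\sum_k\xi_i^kM_k$, the $b$ diagonal blocks of the segment, and $C_1(\xi_i),\dots,C_b(\xi_i)$.
>
> **Online.** The master sets $\tilde x=x$ and includes $x$ and $\Omega$ in its first message. For each segment in order:
>
> 1. *Residual round.* The master sends the entries of $\tilde x$ that have changed. Worker $i$ returns $(\sum_k\xi_i^kM_k)\tilde x$. The master interpolates from any $K$ replies and obtains $v$.
> 2. *Solve round.* The master sends $v$. Worker $i$ evaluates (7) at $\xi_i$ from right to left and returns the result. The master interpolates $\eta$, obtains $z_{\mathcal I}$ by Lemma 1, and adds it to $\tilde x_{\mathcal I}$.

For $\ell=1$ there is one segment, and we omit the residual round. Worker $i$ stores the $w\times N$ matrix $\sum_j\gamma_j(\xi_i)M_{j,:}$ in place of the coded strip, where $M_{j,:}$ is block row $j$. It computes $\sum_j\gamma_j(\xi_i)v_j$ directly from $x$ and $y$.

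**Theorem 1.** *Let $N\ge\ell K$ and $P\ge K$. PolySweep computes the sweep (2) for every query in at most $\ell$ rounds, using any $K$ replies per round. It is affine and its encoding is linear. Its computational cost and its storage per worker are bounded by (1), and each worker sends and receives $O(N)$ numbers in total.*

The cost analysis is in Appendix A. When $gbK$ divides $N$, the encoding is $gbK$-block. The download is $O(KN)$.

## 5 Limits on the Trade-off Between Rounds and Computation

We first give a counting bound and apply it to affine schemes. We then show that a scheme with a small download behaves like an affine scheme along suitable perturbations of $M$. Throughout this section,
$$
t=\lceil\ell\log K\rceil,\qquad p=2t-1 .
$$

### 5.1 Sums of functions of few quantities

Let $\Phi_1,\dots,\Phi_J$ be smooth maps on a common open subset of a Euclidean space, each with at most $F$ components. Let $\mathcal W$ be the vector space of all functions $\sum_j f_j\circ\Phi_j$ with smooth $f_j$.

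**Lemma 2.** *At any point, the Taylor polynomials of order $k$ of the members of $\mathcal W$ span a space of dimension at most $J\binom{F+k}{k}$.*

**Corollary 1.** *Let $J\le2^t$ and $w\ge4$. Then $F\ge tw^2/9$ in each of the following cases.*

1. *The variables include the entries of $w\times w$ matrices $H_1,\dots,H_t$, and $\mathcal W$ contains every product of one entry from each $H_j$.*
2. *The variables are the entries of $w\times w$ matrices $E_1,\dots,E_p$, the maps $\Phi_j$ are affine, and $\mathcal W$ contains every entry of $E_p\cdots E_1$.*

Both are proved in Appendix B. Given a scheme, we use one map for each sequence $\mathbf i\in[K]^\ell$ of workers:
$$
\Phi_{\mathbf i}=(\phi_{i_1,1},\dots,\phi_{i_\ell,\ell}). \tag{8}
$$
There are $K^\ell\le2^t$ such maps, each with at most $F$ components.

Our hard inputs are as follows. Put $w=\lfloor N/(2t)\rfloor$ and cut the first $2tw$ indices into $2t$ equal groups. Let $\mathcal B$ be the family of matrices $M=I-L$ in which $L$ vanishes outside the $p$ blocks $E_1,\dots,E_p$ directly below the block diagonal. Block $(2t,1)$ of $M^{-1}$ is $E_p\cdots E_1$.

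### 5.2 Affine schemes

**Theorem 2.** *Let $N\ge8t$. An affine $\ell$-round scheme for a sweep that waits for $K$ workers has*
$$
F\ \ge\ \max\left\{\frac{N(N-1)}{2K},\ \frac{N^2}{60\,\lceil\ell\log K\rceil}\right\} \tag{9}
$$
*in each of the following cases, regardless of its storage, preprocessing time and download.*

*(a) The encoding is linear, and $\Omega=I$.*

*(b) The encoding is any smooth map, and $\Omega$ is part of the query. It suffices to allow those $\Omega$ that are constant on each of $2t$ fixed intervals of indices, with values in a given open interval.*

The proof is in Appendix C. By part (b), $O(\ell\log K)$ relaxation factors chosen at query time already prevent any smooth preprocessing from improving the order of (1) in an affine scheme.

### 5.3 Nonlinear schemes

We use infinitesimal perturbations. Let $\mathcal R$ be the quotient of a complex polynomial ring by a proper monomial ideal that contains all monomials of sufficiently high degree. Let $\delta$ be a vector over $\mathcal R$ with no constant terms. A smooth function defined near a real point $u$ can be evaluated at $u+\delta$ by its Taylor series, which is a finite sum in $\mathcal R$. This evaluation respects sums, products and compositions. It therefore preserves identities between smooth maps.

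**Lemma 3.** *Consider any scheme (4) for a sweep with a linear encoding. Set $x=0$ and $\Omega=I$, and write $\tau(M,y)$ for the list of replies. Fix $M^0\in\mathcal B$ and $y^0$. Let $\Delta$ be a matrix over $\mathcal R$, without constant terms, that is supported on the blocks $E_1,\dots,E_p$. If*
$$
\tau(M^0-\Delta,\,y^0)=\tau(M^0,y^0)\quad\text{in }\mathcal R^D, \tag{10}
$$
*then every entry of $(M^0-\Delta)^{-1}$ has the form $\sum_{\mathbf i}\pi_{\mathbf i}(\Phi_{\mathbf i}(\Delta))$, where the $\pi_{\mathbf i}$ are complex polynomials.*

Condition (10) imposes only $O(D)$ equations when $\mathcal R$ is fixed. If $D$ is much smaller than $N^2$, we can solve them while keeping the product of the blocks of $\Delta$ nonzero. This gives the next theorem.

**Theorem 3.** *Let $N\ge8t$ and $\Omega=I$. The bound (9) holds for every scheme (4) for a sweep, affine or not, in each of the following cases.*

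*(a) The encoding is uncoded, and $D\le 2^{-10K\ell}N^2$.*

*(b) The encoding is $d$-block with $d\ge4$ and $2td\mid N$, and $D\le(4d)^{-4t}N^2$.*

Lemma 3 and Theorem 3 are proved in Appendix D.

**Storage.** Suppose that each worker stores $S$ numbers. Letting it read all of them in every round gives $F\le\ell S$. It also makes private memory irrelevant, since the worker can recompute its state. Under the hypotheses of Theorem 2 or 3, we obtain $S\ge N^2/(60\ell t)$.

In particular, one round with $S=N^2/m$ requires $K\ge2^{m/60-1}$. Conversely, let $3m\mid N$. One-round PolySweep with $b=3m$ stores at most $3N^2/b=N^2/m$ numbers per worker and waits for $K_b\le(3m+1)8^m$ workers.

## 6 Non-stationary Jacobi Iterations

We now return to $n$ parallel steps, the setting of MRPolyLin, and let the step sizes be part of the query.

**Theorem 4.** *Consider schemes that compute $x^{(n)}$ in (3) from the query $(x^{(0)},y,\Omega_1,\dots,\Omega_n)$ in $\ell$ rounds, waiting for $K$ workers. Let $N>n$ and $\nu=\lceil n/2\rceil$.*

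*(a) Every affine scheme, with any smooth encoding, has $F\ge(N-n)^2K^{-\ell/\nu}-\nu$.*

*(b) If $2\ell\mid n$ and $K\le N$, then for every $P\ge K$ some affine scheme with a linear encoding has cost $O(nN^2K^{-2\ell/n})$.*

The proof is in Appendix E. Under the conditions of (b) and for $N\ge4n$, the two bounds differ by a factor $O(n)$.

**Table 1.** Comparison of algorithms. The lower bounds hold under the hypotheses of Theorems 2–4.

| Task | Strategy | Computational cost | Numbers exchanged per worker | Stragglers tolerated |
|---|---|---|---|---|
| Sweep | BlockSubstitution | $O(N^2/P+N^2/\ell)$ | $O(N)$ | $0$ |
| Sweep | PolySweep | $O(N^2/K+N^2/(\ell\log K))$ | $O(N)$ | $P-K$ |
| Sweep | lower bound | $\Omega(N^2/K+N^2/(\ell\log K))$ | | $P-K$ |
| $n$ stationary steps | MRPolyLin [1] | $O(nN^2K^{-2\ell/n})$ | $O(\ell N)$ | $P-K$ |
| $n$ steps of (3) | Theorem 4(b) | $O(nN^2K^{-2\ell/n})$ | $O(nN)$ | $P-K$ |
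| $n$ steps of (3) | lower bound | $\Omega(N^2K^{-2\ell/n})$ | | $P-K$ |

**Scope.** Some restrictions in Theorems 2 and 3 are unavoidable. If $\Omega$ is fixed and the encoding is nonlinear, the matrices of the sweep can be precomputed. If the master is nonlinear and the download is unlimited, it can collect $M$. Either gives $F=O(N^2/K)$ in one round.

We do not know whether (9) holds for nonlinear schemes with a small download and a general linear encoding. All results concern exact arithmetic, and we make no claim about the numerical stability of the interpolation.

## References

[1] F. Haddadpour, Y. Yang, M. Chaudhari, V. R. Cadambe, P. Grover. Straggler-resilient and communication-efficient distributed iterative linear solver. arXiv:1806.06140, 2018.

[2] S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe, P. Grover. On the optimal recovery threshold of coded matrix multiplication. arXiv:1801.10292, 2018.

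[3] Q. Yu, M. A. Maddah-Ali, A. S. Avestimehr. Straggler mitigation in distributed matrix multiplication: fundamental limits and optimal coding. arXiv:1801.07487, 2018.

[4] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, A. S. Avestimehr. Lagrange coded computing: optimal design for resiliency, security, and privacy. AISTATS, 2019.

[5] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, K. Ramchandran. Speeding up distributed machine learning using codes. *IEEE Trans. Inf. Theory*, 2018.

[6] J. Gómez-Vilardebò. Multivariate polynomial codes for efficient matrix chain multiplication in distributed systems. arXiv:2601.08708, 2026.

[7] M. T. Heath, C. H. Romine. Parallel solution of triangular systems on distributed-memory multiprocessors. *SIAM J. Sci. Stat. Comput.*, 1988.

[8] E. Solomonik, E. Carson, N. Knight, J. Demmel. Tradeoffs between synchronization, communication, and computation in parallel linear algebra computations. SPAA, 2014.

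[9] T. Wicky, E. Solomonik, T. Hoefler. Communication-avoiding parallel algorithms for solving triangular systems of linear equations. arXiv:1612.01855, 2016.

[10] M.-I. Andreica, P. G. Popescu, E.-D. Tîrşa. An exact parallel dense Gauss-Seidel algorithm with trade-offs between parallel execution time and preprocessing time. arXiv:2610.39990, 2026.

[11] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.

[12] A. G. Vitushkin. On Hilbert's thirteenth problem and related questions. *Russian Math. Surveys*, 2004.

[13] N. Nisan, A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 1997.

[14] V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.*, 1973.

[15] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 1992.

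[16] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.

[17] J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.

## Appendix A: Proof of Lemma 1 and complexity analysis of PolySweep

**Proof of Lemma 1.** Each of the $b+1$ factors in (7) has degree at most $2^b-2$. This gives the degree bound.

At $\xi=\zeta_U$, the rightmost factor equals $v_{\min U}$. The bracket with index $j$ equals

- $I$, if $j\notin U$;
- $R_j$, if $j=\min U$;
- $R_jL_{ji}$, if $j\in U$ has predecessor $i$ in $U$.

Hence $\eta(\zeta_U)=c_U$. A set with maximum $j$ is either $\{j\}$ or $U'\cup\{j\}$ with $\max U'=i<j$. In the second case its chain is $R_jL_{ji}c_{U'}$. So the sums $\sum_{\max U=j}c_U$ satisfy the recurrence (6), and they equal $z_j$ by induction. ∎

**Proof of Theorem 1.** In both kinds of round, the replies are values of a polynomial of degree less than $K$. Any $K$ replies determine it. Correctness follows from (5) and Lemma 1. The stored matrices are linear in $M$. Every reply, and the output, is affine in earlier replies.

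We have $K_1=1$, so $b\ge1$. Also $K<K_{b+1}\le4^{b+1}\le16^b$, so $b>\frac14\log K$. Moreover $gb\le\ell K\le N$, so padding at most doubles $N$. Each segment has at least $N/g\ge K$ rows.

*Computation and storage.* A coded strip has $O(N^2/(gK))$ entries, so the residual rounds cost $O(N^2/K)$ in total. A solve round uses $b$ products and $b$ substitutions of size $w$. These rounds cost
$$
O(gbw^2)=O\big(N^2/(gb)\big)=O\big(N^2/(\ell\log K)\big)
$$
in total. For $\ell=1$, the starting vector costs a further $O(wN)=O(N^2/b)$. The same counts bound the storage.

*Communication.* A worker receives $O(N)$ numbers at the start and exchanges $O(N/g)$ numbers per segment. ∎

Apart from scalar weights that do not depend on $M$ or $N$, preprocessing takes $O(N^2)$ operations per worker and decoding takes $O(KN)$ operations.

## Appendix B: Proofs of Lemma 2 and Corollary 1

**Proof of Lemma 2.** Fix a point $u^0$. Expand $f_j$ to order $k$ at $\Phi_j(u^0)$ and substitute $\Phi_j(u)$. The remainder is $O(\|u-u^0\|^{k+1})$.

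Thus the order-$k$ Taylor polynomial of $f_j\circ\Phi_j$ is a linear combination of those of the monomials of degree at most $k$ in the components of $\Phi_j-\Phi_j(u^0)$. There are at most $\binom{F+k}{k}$ such monomials, and they do not depend on $f_j$. Summing over $j$ proves the lemma. ∎

**Proof of Corollary 1.** In case 1, the $w^{2t}$ products are linearly independent polynomials of degree $t$. Each equals its own Taylor polynomial of order $t$. Lemma 2 gives
$$
w^{2t}\le2^t\binom{F+t}{t}\le\Big(\frac{2e(F+t)}{t}\Big)^t .
$$
Hence $F/t\ge w^2/(2e)-1\ge w^2/9$, where the last step uses $w\ge4$.

In case 2, the maps $\Phi_j$ have constant derivatives, so $\mathcal W$ is closed under partial differentiation. Write $H_j=E_{2j-1}$. Take entry $(k_t,l_1)$ of $E_p\cdots E_1$, and differentiate it with respect to $(E_{2j})_{l_{j+1}k_j}$ for $j=1,\dots,t-1$. The result is $\prod_{j=1}^t(H_j)_{k_jl_j}$. The indices are arbitrary, so case 1 applies. ∎

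## Appendix C: Proof of Theorem 2

*The first term of (9).* This part holds for every scheme (4). Take $M$ lower triangular, $x=0$, and a fixed invertible $\Omega$. The outputs $(\Omega^{-1}-L)^{-1}y$, over all $y$, determine $L$. They depend on $M$ only through the at most $KF$ numbers that are read. These numbers therefore define a continuous injection of $\mathbb R^{N(N-1)/2}$ into $\mathbb R^{KF}$. By invariance of domain, $KF\ge N(N-1)/2$.

*The outputs of an affine scheme lie in $\mathcal W$.* Fix a query. We claim that every entry of a reply in round $r$ is a sum of smooth functions of the tuples $(\phi_{i_1,1},\dots,\phi_{i_r,r})$. Indeed, such an entry has the form
$$
a_0(\phi_{i,r})+\sum_k a_k(\phi_{i,r})\,\tau_k ,
$$
where the $\tau_k$ are entries of earlier replies. The claim follows by induction on $r$.

Since $h$ is affine, every output entry lies, as a function of $M$, in the space $\mathcal W$ defined by (8). This space does not depend on the query.

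Since $N\ge8t$, we have $w\ge4$ and $w\ge0.4N/t$. Thus $tw^2/9\ge N^2/(60t)$, and it remains to verify a hypothesis of Corollary 1.

*Case (a).* Restrict $M$ to $\mathcal B$. Take $x=0$ and let $y$ range over the unit vectors. The outputs include every entry of $E_p\cdots E_1$, so case 2 of the corollary applies.

*Case (b).* Let $T$ be the $w\times w$ shift matrix, with $Te_l=e_{l+1}$ for $l<w$ and $Te_w=0$. Use the same $2t$ groups as for $\mathcal B$, and let $M=I-L$, where $L$ has the following nonzero blocks:

- each of the $2t$ diagonal blocks is $T$;
- $E_{2j-1}=H_j$ is variable;
- $E_{2j}=e_1e_w^{\mathsf T}$.

Let $\Omega$ equal $\omega_jI$ on group $j$, and use $\omega_{2t}$ on any remaining indices. Take $x=0$ and $y=e_1$.

In (6), the matrix $R_j$ is now $R(\omega_j)$, where $R(\omega)=\sum_{k=0}^{w-1}\omega^{k+1}T^k$. The last output entry in group $2t$ is therefore
$$
\prod_{j=1}^t e_w^{\mathsf T}R(\omega_{2j})\,H_j\,R(\omega_{2j-1})\,e_1
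=\prod_{j=1}^t\ \sum_{k,l=1}^w (H_j)_{kl}\;\omega_{2j}^{\,w+1-k}\,\omega_{2j-1}^{\,l}.
$$
As a function of $H_1,\dots,H_t$, it lies in $\mathcal W$ for every allowed choice of the $\omega_j$. By interpolation on a grid, so does each of its coefficients as a polynomial in the $\omega_j$. These coefficients are exactly the products of one entry from each $H_j$. Case 1 of the corollary applies. ∎

## Appendix D: Proofs of Lemma 3 and Theorem 3

**Proof of Lemma 3.** For $M\in\mathcal B$, let $\mathbf J_{i,r}(M)$ be the Jacobian of $\tau_{i,r}(M,y)$ with respect to $y$ at $y^0$. Let $\mathbf J_{<r}$ stack those from rounds before $r$, and let $\mathbf J$ stack all of them. The output is $M^{-1}y$, so differentiating (4) gives
$$
\mathbf J_{i,r}=\partial_yf_{i,r}+(\partial_\tau f_{i,r})\,\mathbf J_{<r},\qquad
M^{-1}=\partial_yh+(\partial_\tau h)\,\mathbf J .
$$
The derivatives of $f_{i,r}$ are taken at $(\phi_{i,r}(M),y^0,\tau_{<r}(M,y^0))$. Those of $h$ are taken at $(y^0,\tau(M,y^0))$.

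These are identities between smooth functions of $M$, so we may evaluate them at $M^0-\Delta$. By (10), all the $\tau$-arguments become constants. The derivatives of $h$ are then constants too. Since $\phi_{i,r}$ is linear, the derivatives of $f_{i,r}$ become polynomials in $\phi_{i,r}(\Delta)$.

By induction on $r$, every entry of $\mathbf J_{i,r}$ is a sum of polynomials in tuples $(\phi_{i_1,1}(\Delta),\dots,\phi_{i_r,r}(\Delta))$. The second identity now gives the claim. ∎

The first term of (9) was proved in Appendix C. For the second, fix any $M^0\in\mathcal B$, with blocks $E_k^0$, and any $y^0$. If $\Delta$ has blocks $\Delta_k$, then block $(2t,1)$ of $(M^0-\Delta)^{-1}$ is
$$
\prod_{k=p}^{1}\big(E_k^0+\Delta_k\big). \tag{11}
$$

**Proof of Theorem 3(a).** We use Flanders' theorem [16]: a real linear space $V$ of $n_1\times n_2$ matrices contains a matrix of rank at least $\dim V/\max(n_1,n_2)$.

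We show that $F\ge tw^2/4$, which implies the second term of (9). Suppose that $F<tw^2/4$, and put $\kappa=2^{-K\ell}$.

*Step 1: large sets of entries that no sequence reads together.* Partition the entries of each block $E_{2j-1}$ into classes, according to the set of pairs $(i,r)$ that read them. There are at most $1/\kappa$ classes. Call a class *large* if it has at least $\kappa w^2/2$ entries. At least half of the entries of each block lie in large classes.

So there are at least $(w^2/2)^t$ tuples that consist of one such entry from each odd block. By the AM–GM inequality, one map $\Phi_{\mathbf i}$ contains all entries of at most $(F/t)^t$ tuples. Since
$$
K^\ell(F/t)^t\le(2F/t)^t<(w^2/2)^t,
$$
some tuple is contained in no $\Phi_{\mathbf i}$. Let $\mathcal C_1,\dots,\mathcal C_t$ be its classes. Each $\Phi_{\mathbf i}$ misses at least one of these classes entirely.

*Step 2: a consequence of Lemma 3.* Take
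$$
\mathcal R=\mathbb C[\epsilon_1,\dots,\epsilon_p]/(\epsilon_1^2,\dots,\epsilon_p^2),\qquad \Delta_k=\epsilon_kZ_k,
$$
where the $Z_k$ are real and $Z_{2j-1}$ is supported on $\mathcal C_j$. By Step 1, each $\Phi_{\mathbf i}(\Delta)$ is free of some $\epsilon_{2j-1}$.

If (10) holds, Lemma 3 therefore shows that the coefficient of $\epsilon_1\cdots\epsilon_p$ in (11) vanishes. This coefficient is $Z_p\cdots Z_1$. We reach a contradiction by satisfying (10) with a nonzero product.

*Step 3: choosing the $Z_k$.* For nonempty $Y\subseteq[p]$, the coefficient of $\prod_{k\in Y}\epsilon_k$ in an entry of $\tau(M^0-\Delta,y^0)$ is multilinear in $(Z_k)_{k\in Y}$. We choose the matrices one at a time, and make each coefficient vanish when the last of its matrices is chosen. This imposes at most $c=2^pD$ homogeneous linear conditions on each matrix.

Put $\rho=\kappa w/4$. We have $w\ge N/(4t)$, $t\le K\ell$, $t^3\le4^t$ and $K\ell\ge2$. Hence
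$$
\frac{\rho^2}{2^p\,t}\ \ge\ \frac{N^2}{128\,t^3\,4^t\,4^{K\ell}}\ >\ 2^{-10K\ell}N^2\ \ge\ D,
$$
so $c<\rho^2/t$.

Choose the matrices of odd index first. Each ranges over a space of dimension at least $\kappa w^2/2-c\ge\rho w$. By Flanders' theorem, each can be given rank at least $\rho$.

Now choose $Z_2,Z_4,\dots$ in order. Let $\Pi_j=Z_{2j-1}\cdots Z_1$ have rank $\rho_j$, and let $Z_{2j+1}$ have rank $\sigma\ge\rho$. In suitable bases, the map $Z\mapsto Z_{2j+1}Z\Pi_j$ extracts a $\sigma\times\rho_j$ submatrix. The admissible choices of $Z_{2j}$ thus give a space of such matrices of dimension at least $\sigma\rho_j-c$. By Flanders' theorem we can ensure
$$
\rho_{j+1}\ \ge\ \frac{\sigma\rho_j-c}{\max(\sigma,\rho_j)}\ \ge\ \min(\rho,\rho_j)-\frac c\rho .
$$
Since $\rho_1\ge\rho$, it follows that $\rho_t\ge\rho-(t-1)c/\rho>0$. So $Z_p\cdots Z_1\ne0$, which contradicts Step 2. ∎

**Proof of Theorem 3(b).** We use two standard facts [17]. A nonempty common zero set of $c$ polynomials in a complex vector space has codimension at most $c$. The $a\times a$ matrices of nullity at least $k$ have codimension $k^2$.

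Put $a=N/(2td)$, so that $w=da$. Refine the partition of $M$ into blocks of size $a\times a$. In round $r$, each worker then reads at most $s_r/a^2$ linear combinations of these smaller blocks.

Let $X_1,\dots,X_p$ be $d\times d$ matrices of indeterminates, and let $\mathcal R$ be $\mathbb C[X]$ modulo all monomials of degree greater than $p$. For one matrix $Z\in\mathbb C^{a\times a}$, set
$$
\Delta_k=X_k\otimes Z\qquad(k=1,\dots,p).
$$
Every linear combination of the small blocks of $\Delta$ is a real linear form in $X$ multiplied by $Z$. Hence $\Phi_{\mathbf i}(\Delta)$ is a linear function of a list $\Psi_{\mathbf i}(X)$ of at most $F/a^2$ real linear forms.

*Choosing $Z$.* Condition (10) gives one equation for each reply entry and each nonconstant monomial of $\mathcal R$. Each equation is homogeneous of positive degree in $Z$, so $Z=0$ is a solution. The number $c$ of equations satisfies
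$$
c\ \le\ D\binom{pd^2+p}{p}\ \le\ D\,(6d^2)^{2t-1}\ \le\ \frac{N^2}{6\cdot7^t\,d^2}\ \le\ \frac{N^2}{16\,t^4d^2}\ <\ \Big(\frac ap\Big)^2 .
$$
If $Z^p=0$, then $Z$ has nullity at least $a/p$. Such matrices lie in a variety of codimension at least $(a/p)^2>c$. So some solution of (10) has $Z^p\ne0$. Fix this $Z$.

*Reducing to Corollary 1.* The part of (11) that is homogeneous of degree $p$ in $X$ is $(X_p\cdots X_1)\otimes Z^p$. In the representation given by Lemma 3, take the parts of degree $p$, divide by a nonzero entry of $Z^p$, and take real parts of the coefficients. This writes every entry of $X_p\cdots X_1$ as a sum over $\mathbf i$ of real polynomials in $\Psi_{\mathbf i}(X)$.

Case 2 of Corollary 1, with $d$ in place of $w$, gives $F/a^2\ge td^2/9$. Thus $F\ge N^2/(36t)$. ∎

## Appendix E: Proof of Theorem 4

*(a)* As in Appendix C, every output entry lies in the space $\mathcal W$ defined by (8). By interpolation, so does each of its coefficients as a polynomial in the entries of the $\Omega_k$.

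Choose distinct indices $j_0,\dots,j_{2\nu-1}$, and take $y=0$ and $x^{(0)}=e_{j_0}$. Note that $2\nu-1\le n$. In entry $j_{2\nu-1}$ of $x^{(n)}$, the coefficient of $\prod_{k=1}^{2\nu-1}(\Omega_k)_{j_kj_k}$ is, up to sign, the *path monomial*
$$
\prod_{k=1}^{2\nu-1}M_{j_kj_{k-1}} .
$$
So every such monomial lies in $\mathcal W$.

Expand at a matrix $M^0$ with no zero entries. Call a product of $\nu$ entries of $M-M^0$ a *matching monomial* if its $2\nu$ indices are distinct. There are $N(N-1)\cdots(N-2\nu+1)/\nu!\ge(N-n)^{2\nu}/\nu!$ of these.

A path on $2\nu$ vertices has exactly one perfect matching. So the expansion of a path monomial contains exactly one matching monomial, and its coefficient is nonzero. Every matching monomial arises from some path. Choosing one path for each gives linearly independent Taylor polynomials of order $\nu$. Lemma 2 now yields
$$
\frac{(N-n)^{2\nu}}{\nu!}\ \le\ K^\ell\binom{F+\nu}{\nu}\ \le\ K^\ell\,\frac{(F+\nu)^\nu}{\nu!},
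$$
which is the claim.

*(b)* We pair consecutive steps as in [1, 2] and interpolate as in [4]. Put $u=n/(2\ell)$ and $m=\max\{1,\lfloor K^{1/u}/4\rfloor\}$, so that $K^{1/u}/8\le m\le N$. Pad so that $m\mid N$. Let $G_1,\dots,G_m$ be the block rows of the identity matrix, each of size $(N/m)\times N$.

For two consecutive steps with factors $\Omega',\Omega''$, and any $(N/m)\times N$ matrix $G$, define a linear map on pairs $(x,\theta)\in\mathbb R^N\times\mathbb R$ by
$$
v=G(x+\theta\Omega'y)-(G\Omega'G^{\mathsf T})(GM)x,
$$
$$
\Gamma(G)(x,\theta)=\Big(G^{\mathsf T}v-\Omega''(MG^{\mathsf T})v+\tfrac{\theta}{m}\Omega''y,\ \tfrac\theta m\Big).
$$
For $G=G_j$ and $\theta=1$, the vector $v$ is block $j$ of the result of the first step. Since $\sum_jG_j^{\mathsf T}G_j=I$, the map $\sum_j\Gamma(G_j)$ sends $(x,1)$ to $(x'',1)$, where $x''$ is the result of both steps.

A round consists of $u$ such pairs, with maps $\Gamma_1,\dots,\Gamma_u$. Its result is
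$$
\sum_{\mathbf j\in[m]^u}\ \prod_{k=u}^{1}\Gamma_k(G_{j_k})\,(x,1). \tag{12}
$$
Take Lagrange basis polynomials $\lambda_{\mathbf j}$ on $m^u$ distinct nodes, and put $G^{(k)}(\xi)=\sum_{\mathbf j}\lambda_{\mathbf j}(\xi)G_{j_k}$. Worker $i$ stores $G^{(k)}(\xi_i)M$ and $MG^{(k)}(\xi_i)^{\mathsf T}$ for $k\le u$. It returns the value at $\xi_i$ of
$$
\prod_{k=u}^1\Gamma_k\big(G^{(k)}(\xi)\big)\,(x,1).
$$

Each $\Gamma_k$ has degree at most 4 in $G$, so this polynomial has degree at most $4u(m^u-1)<K$. Any $K$ replies determine it, and the sum of its values at the nodes is (12).

Each $G^{(k)}(\xi_i)$ is a row of scalar multiples of the identity. Thus $G\Omega'G^{\mathsf T}$ is diagonal, and each $\Gamma_k$ is applied in $O(N^2/m)$ operations. Over all rounds, the cost is $O(nN^2/m)=O(nN^2K^{-2\ell/n})$. ∎
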